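\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PZ}{\mathcal{PZ}}
\newcommand{\cone}{\mathtt{cone}}

\begin{document}

\title{Universal Generator Matrices: Fixed-Order Sparse Polynomial Zonotopes for Domains with a Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the order of a sparse polynomial zonotope need not grow with the required accuracy. Let $\lambda$ be a shape parameter that quantifies an interior cone condition together with connectedness. For each $\lambda$ and each dimension $n$ we construct a single matrix of $O(\lambda^9 n)$ generators. After translation and scaling, these generators enclose every set with shape parameter $\lambda$ with any prescribed Hausdorff error. Only the exponent matrix changes, and it grows as the error decreases. The result covers all bounded Lipschitz domains, whereas for some H\"older domains no fixed order suffices. For a Lipschitz system with a convex initial set, bounded trajectories, and a full-dimensional convex set of additive disturbances, one generator matrix serves all accuracies and all times after an initial interval. If one polynomial constraint is allowed, $O(n)$ fixed generators approximate every compact subset of the unit ball.
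\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, sparse polynomial zonotopes, order reduction, wrapping effect, universal approximation.
\end{IEEEkeywords}

\section{Introduction}

Algorithms that propagate sets limit the number of generators per dimension, the \emph{order}, and accept an over-approximation whenever this limit is enforced. These errors feed the wrapping effect. We ask whether they are inherent in the representation, and show that under a mild geometric condition they are not if the sets are sparse polynomial zonotopes.

\subsection{State of the Art}

For zonotopes, accuracy has to be paid for with generators. Already for a Euclidean ball their number grows like a power of the inverse error \cite{BLM}. Taylor models \cite{Makino} and the polynomial zonotopes of \cite{Althoff} gain accuracy through a higher degree, which again adds terms; see \cite{Xie} for recent convergence results of this kind.

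Kochdumper and Althoff \cite{KA} introduced sparse polynomial zonotopes (SPZs), which list their monomials in an exponent matrix and have no degree limit. They showed that polytopes and Taylor models are SPZs, with a number of generators that depends on the complexity of the converted set. The order reduction methods in \cite{Girard,Kopetzki,KA,Razer} replace part of a set by a simpler superset, with an error that cannot be prescribed once the order is given. Testing an SPZ for intersection with a halfspace is NP-hard \cite{Huang}.

The closest results on expressiveness come from real algebraic geometry. Fernando and Ueno \cite{FU} proved that a finite union of full-dimensional polytopes, or of more general pieces, is a polynomial image of a ball or cube if it is connected by analytic paths. Carbone and Fernando \cite{CF} characterized the images under Nash maps. In these works the map depends on the set, and its number of terms is not bounded uniformly. Engstr\"om, Hersh, and Sturmfels \cite{EHS} studied images of cubes under monomial maps, which are polyhedral cones in logarithmic coordinates. We use this correspondence, as well as the idea from \cite{FU} of traveling between pieces along polynomial paths in the interior. We know of no earlier result on which sets can be approximated with a bounded number of generators. In spirit, our answer resembles Kolmogorov's superposition theorem \cite{Kolmogorov}, where a formula of fixed length represents all continuous functions.

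\subsection{Overview}

Our main result, Theorem~\ref{thm:main}, provides one generator matrix for all sets of a given \emph{regularity} $\lambda$ (Def.~\ref{def:regular}). It has the following features: a) the order is $O(\lambda^9)$, independently of both accuracy and dimension, b) every open set of this regularity is exactly the union of an increasing sequence of SPZs with these generators, and c) for fixed $n\ge2$ and $\lambda\ge7$, the worst-case bit size of the exponent matrix is within a logarithmic factor of what any set representation needs. Theorem~\ref{thm:converse} is a partial converse: every limit of SPZs of bounded order has interior cones outside a lower-dimensional set.

Both theorems are proved in Sec.~\ref{sec:main}. Sec.~\ref{sec:reach} bounds the regularity of reachable sets, and Sec.~\ref{sec:examples} treats two systems. Our results concern what can be represented and do not yield a faster algorithm. In particular, we do not keep the number of factors proportional to $n$, as the complexity estimates in \cite{KA} do. Our constants are large, and dependencies on previously used factors are not preserved.

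\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\B(x,r)$ for the open ball, $\partial\cS$ for the boundary of a set, and $\oplus$ for the Minkowski sum. For $y\in\R^M$, $\bar y$ is the mean of the entries, $\|y\|_\infty$ is the maximum norm, and
\[
\|y\|_1=\frac1M\sum_j|y_j|,\qquad \|y\|_2=\Big(\frac1M\sum_j y_j^2\Big)^{1/2}
\]
are \emph{normalized} norms. The entrywise product is $\odot$, and $\mathbf 0$, $\mathbf 1$ are vectors of zeros and ones. The set
\[
\cone(x,z,r)=\bigcup_{0<\theta\le1}\B\big((1-\theta)x+\theta z,\ \theta r\big)
\]
is open and convex, and its closure contains $x$. The letter $C$ denotes positive absolute constants, while $C_*$ and $c_*$ denote positive constants that depend only on $n$ and $\lambda$. Their values may change between occurrences. Probability measures always have finite support.

\section{Sparse Polynomial Zonotopes of Fixed Order}
\label{sec:main}

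We begin with the set representation and the class of sets to be represented.

\begin{definition}
(Sparse Polynomial Zonotope) \cite[Def.~1]{KA} For $G\in\R^{n\times h}$, $G_I\in\R^{n\times q}$, and $E\in\mathbb N_0^{p\times h}$, let
\[
\langle G,G_I,E\rangle_{PZ}=\bigg\{\sum_{i=1}^h\Big(\prod_{k=1}^p\alpha_k^{E_{(k,i)}}\Big)G_{(\cdot,i)}+\sum_{j=1}^q\beta_jG_{I(\cdot,j)}\ \bigg|\ \alpha_k,\beta_j\in[-1,1]\bigg\}.
\]
The columns of $G$ and $G_I$ are the dependent and independent generators, the $\alpha_k$ are the dependent factors, and $(h+q)/n$ is the order.
\end{definition}

We omit the identifiers of the factors. Appending a row to $E$ can only enlarge the set, because the new factor may equal $1$.

\begin{definition}\label{def:regular}
(Regular Set) Let $\lambda\ge2$, $r>0$, and $c\in\R^n$. A nonempty set $\cS\subset\R^n$ is $(\lambda,r,c)$-regular if for every $x\in\cS$ there is a point $z$ such that
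\begin{enumerate}
\item $|x-z|\le\lambda r$ and $\cone(x,z,r)\subseteq\cS$, and
\item some path from $c$ to $z$ has length at most $\lambda r$ and satisfies $\B(y,r)\subseteq\cS$ at each of its points $y$.
\end{enumerate}
\end{definition}

Convex bodies are regular, with $z=c$. So is every bounded connected open set with a uniform interior cone condition, and in particular every bounded Lipschitz domain. Indeed, the points $z$ then lie in a compact subset of the domain, so the second condition holds after decreasing $r$ and increasing $\lambda$. No smoothness or algebraic description of the boundary is required.

\begin{theorem}\label{thm:main}
(Universal Generator Matrix) For all $n\ge1$ and $\lambda\ge2$ there is a matrix $G\in\R^{n\times h}$ with $h\le C\lambda^9n$ and the following properties. Let $\cS\subset\R^n$ be $(\lambda,r,c)$-regular, and write
\[
\PZ(E)=\big\langle[c\ \ rG],[~],[\mathbf 0\ \ E]\big\rangle_{PZ}.
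\]
\begin{enumerate}
\item[a)] For every $\varepsilon\in(0,r]$ there is an exponent matrix $E$ with
\[
\cS\subseteq\PZ(E)\subseteq\cS\oplus\B(0,\varepsilon).
\]
If $n\ge2$, then $E$ has at most $C_*(r/\varepsilon)^{n-1}$ rows, and its entries are at most $C_*r/\varepsilon$.
\item[b)] If $\cS$ is open, there are exponent matrices $E_1,E_2,\dots$, each obtained from the previous one by appending rows, with $\cS=\bigcup_k\PZ(E_k)$. Every compact subset of $\cS$ lies in one of the sets $\PZ(E_k)$.
\end{enumerate}
\end{theorem}

Two examples show the mechanisms behind the theorem. Throughout, we use the function
\[
\tau(t)=te^{1-t},\qquad t\ge0,
\]
which takes values in $[0,1]$ and has its only maximum at $\tau(1)=1$.

\begin{example}\label{ex:convex}
Let $\mathcal P\ni0$ be a polytope with vertices $v_1,\dots,v_p\in\mathbb Z^n$, let $V=\max_k\|v_k\|_\infty$, and let $L>2V$ be an integer. Take the $n+1$ generators $eL\,[\mathbf 1\ \ {-I_n}]$ and one exponent row $2\,[L\ \ (L\mathbf 1+v_k)^T]$ per vertex. For $\alpha_k=\pm e^{-t_k}$, put $t=2L\sum_kt_k$ and $v=\sum_kt_kv_k/\sum_kt_k\in\mathcal P$. The $i$-th coordinate of the resulting point is
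\[
eL\big(e^{-t}-e^{-t(1+v_{(i)}/L)}\big),
\]
which differs from $\tau(t)v_{(i)}$ by at most $3V^2/L$. Hence these SPZs converge to $\mathcal P$ as $L\to\infty$, however many vertices there are.
\end{example}

\begin{example}\label{ex:graph}
Let $g:\R\to\R$ be $1$-Lipschitz, and let $\zeta$ be a curve in a Euclidean space with $K|\zeta(t)-\zeta(t')|^2\ge|t-t'|$. For every probability measure $\nu$, the point
\[
\Big(\int t\,d\nu,\ \ \int g\,d\nu-K\iint|\zeta(t)-\zeta(t')|^2\,d\nu\,d\nu\Big)
\]
lies on or below the graph of $g$, and point masses trace out the graph. This point is a quadratic function of the averages of $t$, $g$, $\zeta$, and $|\zeta|^2$. The quadratic function does not depend on $g$.
\end{example}

Thus the exponent matrix forms averages at no cost in generators, and a variance term can keep averages inside a non-convex set. It remains to handle arbitrary topology, to keep the number of monomials linear in $n$, and to avoid the limit $L\to\infty$, which changes the generators.

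\subsection{Preliminary Results}

\subsubsection{Embeddings and Sparse Averaging}
We rely on three known theorems.

\begin{lemma}\label{lem:tools}
There are absolute constants $K\ge1$ and $k_0\in\mathbb N$ such that the following hold.
\begin{enumerate}
\item[a)] (Kashin \cite{Kashin}) If $M$ is a multiple of $2n$, there is $U\in\R^{M\times n}$ with $|x|/K\le\|Ux\|_1\le\|Ux\|_2=|x|$ for all $x$.
\item[b)] (Assouad \cite{Assouad}) There is $\zeta:\R\to\R^{k_0}$ with $\zeta(0)=0$ and $|t-t'|/K\le|\zeta(t)-\zeta(t')|^2\le|t-t'|$ for all $t,t'$.
\item[c)] (Batson, Spielman, and Srivastava \cite{BSS}) For all $M$ and $\beta\in(0,1)$ there is $P\in\R^{M\times M}$ with at most $KM/\beta^2$ nonzero entries and $\|Py-\bar y\mathbf 1\|_2\le\beta\|y\|_2$ for all $y$.
\end{enumerate}
\end{lemma}

Part a) is usually stated for $M=2n$, and repeating rows gives the other cases. For c), one takes $P=I_M-L/M$, where $L$ is the Laplacian of a $(1\pm\beta)$-spectral sparsifier of the complete graph. The matrix $W=U^T/M$ satisfies
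\begin{equation}\label{eq:W}
|Wy|\le\|y\|_2 .
\end{equation}
The support function of $W[-K,K]^M$ in direction $x$ is $K\|Ux\|_1\ge|x|$, so this set contains the closed unit ball. Every $x\in\R^n$ therefore has a \emph{lift} $\hat x\in\R^M$, also called a Kashin representation \cite{LV}, with
\begin{equation}\label{eq:lift}
W\hat x=x,\qquad\|\hat x\|_\infty\le K|x| .
\end{equation}

\subsubsection{Averaging with Binomials}
The next lemma refines Example~\ref{ex:convex}. Its error term vanishes for a point mass at $t=1$.

\begin{lemma}\label{lem:binomial}
(Binomial) There are $\eta_0>0$ and smooth functions $a^+,a^-:[-\eta_0,\eta_0]\to[\frac12,2]$ with $e^{-a^+(\omega)}-e^{-a^-(\omega)}=\omega$ and the following property. For all $t\ge0$, $\eta\le\eta_0$, and probability measures $\nu$ on $[-\eta,\eta]$,
\[
\Big|e^{-t\int a^+d\nu}-e^{-t\int a^-d\nu}-\tau(t)\int\omega\,d\nu\Big|\le C\big(\eta^2(1-\tau(t))+\operatorname{Var}\nu\big).
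\]
\end{lemma}

\begin{proof}
Let $a(u)=u/(e^u-1)$, so that $a(0)=1$ and $a'(0)=-\frac12$. From $a(-u)=a(u)+u=a(u)e^u$ we get $a(u)e^{-a(u)}=a(-u)e^{-a(-u)}$. The function $u\mapsto e^{-a(u)}-e^{-a(-u)}$ vanishes at $0$ with derivative $1/e$. Let $u(\omega)$ be its local inverse, put $a^\pm(\omega)=a(\pm u(\omega))$, and choose $\eta_0$ small. Then
\[
R(t,\omega)=e^{-ta^+(\omega)}-e^{-ta^-(\omega)}-\tau(t)\omega
\]
satisfies $R=\partial_\omega R=0$ for $\omega=0$, and $R=\partial_tR=0$ for $t=1$. Since $a^\pm\ge\frac12$, the derivatives $\partial_\omega^2R$ and $\partial_t^2\partial_\omega^2R$ are bounded for $t\ge0$. Taylor's formula in both variables gives
\[
|R(t,\omega)|\le C\omega^2\min\big(1,(t-1)^2\big)\le C\omega^2(1-\tau(t)).
\]
We apply this at $\omega_0=\int\omega\,d\nu$. The claim follows because $|\int a^\pm d\nu-a^\pm(\omega_0)|\le C\operatorname{Var}\nu$, and because $a\mapsto e^{-ta}$ is $1$-Lipschitz on $[\frac12,2]$ for every $t\ge0$.
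\end{proof}

\subsubsection{Boundary Points with Interior Cones}
The following argument is classical, see \cite[Sec.~1.1.8--1.1.9]{Mazya}.

\begin{lemma}\label{lem:boundary}
(Boundary) Let $\cS\subset\R^n$ have diameter at most $R$, and fix $z$ and $r>0$. The points $x\in\partial\cS$ with $\cone(x,z,r)\subseteq\cS$ lie in the image of the unit sphere under a map whose Lipschitz constant depends only on $R$ and $r$.
\end{lemma}

\begin{proof}
We may assume that $z=0$ and that such points exist. Let $g$ be the infimum of the gauge functions of all open convex sets between $\B(0,r)$ and $\cS$. It is positively homogeneous and $(1/r)$-Lipschitz, and $g(v)\ge|v|/R$. If $\cone(x,0,r)\subseteq\cS$, then $g(x)\le1$. If $g(x)<1$, then $x$ is an interior point of $\cS$. The points in question therefore have the form $v/g(v)$ with $|v|=1$.
\end{proof}

\subsection{Conversion of Regular Sets}

In Props.~\ref{prop:poly} and \ref{prop:rows}, $\cS$ is an open $(\lambda,1,0)$-regular set, and
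\[
d(y)=\operatorname{dist}(y,\R^n\setminus\cS)
\]
is the \emph{depth} of $y\in\R^n$. The function $d$ is $1$-Lipschitz and positive exactly on $\cS$. All $x\in\cS$ satisfy $|x|\le2\lambda$, so that $d\le2\lambda$.

\subsubsection{The Polynomial Map}
We first write $\cS$ as the image of a convex set under a polynomial map that does not depend on $\cS$.

\begin{proposition}\label{prop:poly}
(Polynomial Map) Given $n$ and $\lambda$, there is a polynomial map $F:\R^N\to\R^n$ with $F(0)=0$ and the following properties.
\begin{enumerate}
\item[a)] Substituting a binomial for each variable of $F$ produces at most $C\lambda^9n$ monomials. The first $n$ variables occur only in a summand $A\,[w_1\ \dots\ w_n]^T$ with a scalar $A>0$.
\item[b)] For every open $(\lambda,1,0)$-regular $\cS$ there is a map $\xi:\cS\to[-1,1]^N$ with $F(\xi(x))=x$ such that, for all $\tau\in[0,1]$ and all probability measures $\nu$ on $\cS$,
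\begin{equation}\label{eq:depth}
d\Big(F\big(\tau{\textstyle\int}\xi\,d\nu\big)\Big)\ge c_*\Delta(\tau,\nu),
\end{equation}
where
\[
\Delta(\tau,\nu)=1-\tau+\iint|\xi(x)-\xi(x')|^2\,d\nu\,d\nu+\int d(x)\,d\nu .
\]
\end{enumerate}
\end{proposition}

Note that $0<\Delta(\tau,\nu)\le C_*$.

\begin{proof}
We put $\mu=\tau\nu$ and
\[
\kappa=\frac1{100\lambda},\qquad\delta=\frac{\kappa}{48K^2},\qquad\beta=\frac1{32K^3\lambda}.
\]
The plan is to cut $\cS$ into small cells. If one cell carries almost all of the unit mass, $F$ will return the mean of $\mu$ on that cell, pushed inward. As this mass decreases, the value of $F$ retreats to the origin along a path deep inside $\cS$.

\emph{Step 1: Cells.} Among the points $z$ that occur in Def.~\ref{def:regular}, choose a $\frac12$-net with at most $(1+4\lambda)^n$ elements. Replacing $z$ by a nearest net point preserves the cone, with radius $\frac12$. We can thus partition $\cS$ into at most $J=\lambda^{Cn}$ nonempty cells $\cS_b$ of diameter at most $\delta$, each with a net point $z_b$ such that
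\begin{equation}\label{eq:cell}
|x-z_b|\le2\lambda,\qquad\cone(x,z_b,\tfrac12)\subseteq\cS\qquad\text{for all }x\in\cS_b .
\end{equation}
Fix $x_b\in\cS_b$. Let $b(x)$ be the cell of $x$, and let $o(x)=x-x_{b(x)}$, so that $|o(x)|\le\delta$. Write $m_b=\mu(\cS_b)$ and $m=\max_bm_b$, and let $b^*$ be a cell that attains the maximum.

Let $D$ and $Q$ be integers of the form $\lceil C\lambda^2\rceil$, with absolute constants fixed in Steps 2 and 3. Let $M$ be the least multiple of $2n$ with $M\ge6Q\ln J$, and take $U$, $W$, $\zeta$, $P$ as in Lemma~\ref{lem:tools}. None of these depends on $\cS$.

\emph{Step 2: Polynomial paths.} Inscribe a polygon in the path from $0$ to $z_b$, with vertices at most $1$ apart. It has length at most $\lambda$, and all its points have depth at least $\frac12$. Define $\Gamma_b:[0,1]\to\cS$ to be zero on $[0,\frac12]$, to traverse the polygon with constant speed on $[\frac12,\frac34]$, and by
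\begin{equation}\label{eq:last}
\Gamma_b(t)=x_b+4(1-t)(z_b-x_b),\qquad t\in[\tfrac34,1].
\end{equation}
Lifting each edge by \eqref{eq:lift} gives a curve $\hat\Gamma_b$ in $\R^M$ with $W\hat\Gamma_b=\Gamma_b$. It vanishes on $[0,\frac12]$, is affine on $[\frac34,1]$, and has $8K\lambda$-Lipschitz entries. The function
\[
H_b(t)=\frac{\hat\Gamma_b(t)/t-\hat\Gamma_b(1)}{1-t}
\]
equals $-\hat\Gamma_b(1)/(1-t)$ on $[0,\frac12]$ and $(\hat\Gamma_b(1)-\hat\Gamma_b'(1))/t$ on $[\frac34,1]$. Its entries are therefore bounded by $C\lambda$ and $C\lambda$-Lipschitz on $[0,1]$. Its Bernstein polynomial $\tilde H_b$ of degree $D$ obeys the same two bounds, and $\|\tilde H_b(t)-H_b(t)\|_\infty\le C\lambda/\sqrt D$. Put $g_b(t)=\hat\Gamma_b(1)+(1-t)\tilde H_b(t)$. The entries $g_{b,j}$ are polynomials of degree at most $D+1$, and they are bounded by $C\lambda$ and $C\lambda$-Lipschitz on $[0,1]$. For a suitable $D$,
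\begin{equation}\label{eq:bernstein}
\|t\,g_b(t)-\hat\Gamma_b(t)\|_\infty=t(1-t)\|\tilde H_b(t)-H_b(t)\|_\infty\le\frac{t(1-t)}{128}.
\end{equation}

\emph{Step 3: Selecting the heaviest cell.} There are too many cells to give each one a variable, so we hash them, as in the Gilbert--Varshamov bound for codes. There are maps $\chi_1,\dots,\chi_M$ from the cells to $\{1,\dots,Q\}$ such that any two distinct cells have the same image under at most $2M/Q$ of them. Indeed, for independent uniformly random maps, Chernoff's bound shows that a given pair fails with probability at most $e^{-M/(3Q)}\le J^{-2}$. Let
\[
m_{j,b}=\mu\{x\mid\chi_j(b(x))=\chi_j(b)\}.
\]
The numbers $m_{j,b}-m_b$ lie in $[0,1-m_b]$, and their mean over $j$ is at most $2(1-m_b)/Q$. Their root mean square is thus at most $\sqrt{2/Q}\,(1-m_b)$. Define
\[
X_1=Wy,\qquad y_j=\sum_bm_b\,g_{b,j}(m_{j,b}).
\]
By \eqref{eq:bernstein} and the Lipschitz bound for $g_{b,j}$,
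\[
\Big\|y-\sum_b\hat\Gamma_b(m_b)\Big\|_2\le\Big(C\lambda\sqrt{2/Q}+\frac1{128}\Big)\sum_bm_b(1-m_b).
\]
We choose $Q$ so that the bracket is at most $\frac1{64}$. The sum on the right is at most $2(1-m)$. Every cell $b\ne b^*$ has $m_b\le\frac12$ and hence $\hat\Gamma_b(m_b)=0$. With \eqref{eq:W} we obtain
\begin{equation}\label{eq:X1}
|X_1-\Gamma_{b^*}(m)|\le\frac{1-m}{32}.
\end{equation}

\emph{Step 4: Pushing inward.} For $i=1,\dots,M$ let
\[
\zeta_i(x)=\zeta\Big(\frac{(Uo(x))_i}{2\delta}\Big),\qquad s_i(x,x')=|\zeta_i(x)-\zeta_i(x')|^2 .
\]
By Lemma~\ref{lem:tools}a) and b), the vector $s=s(x,x')\in\R^M$ satisfies
\begin{equation}\label{eq:s}
\frac{|o(x)-o(x')|}{2\delta K^2}\le\bar s\le\|s\|_2\le\frac{|o(x)-o(x')|}{2\delta}\le1 .
\end{equation}
In particular, $\|s\|_2\le K^2\bar s$. Let $v_b=\kappa(z_b-x_b)$, which has length at most $2\lambda\kappa=\frac1{50}$, and let $\hat v_b$ be its lift. We would like to push by $\bar s\,v_{b(x)}$, but multiplying every entry of $v_{b(x)}$ with every $s_i$ takes $nM$ products. Instead we use
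\[
T(x,x')=W\big(\hat v_{b(x)}\odot Ps(x,x')\big).
\]
From \eqref{eq:W}, \eqref{eq:lift}, and Lemma~\ref{lem:tools}c) it follows that
\begin{equation}\label{eq:T}
|T(x,x')-\bar s\,v_{b(x)}|\le2\lambda\kappa K\cdot\beta K^2\bar s=\frac{\kappa\bar s}{16},\qquad|T(x,x')|\le\frac1{32}.
\end{equation}
We define
\[
X_2=\iint T(x,x')\,d\mu\,d\mu,\qquad X_3=\int o(x)\,d\mu,\qquad X=X_1+X_2+X_3 .
\]
If $\mu$ is the unit mass at $x$, then $X_1=x_{b(x)}$ by \eqref{eq:X1} and $X_2=0$, so that $X=x$.

\emph{Step 5: The maps $F$ and $\xi$.} Write $g_{b,j}(t)=\sum_kg_{b,j,k}t^k$, and let $1_{j,l}(x)$ be the indicator of $\chi_j(b(x))=l$. The vector $y$ of Step 3 has the entries
\begin{equation}\label{eq:moments1}
y_j=\sum_{l=1}^Q\sum_{k=0}^{D+1}\Big(\int g_{b(x),j,k}\,1_{j,l}(x)\,d\mu\Big)\Big(\int1_{j,l}(x)\,d\mu\Big)^k .
\end{equation}
With $\phi_j(x)=(\hat v_{b(x)})_j$, we have $X_2=Wy'$, where
\begin{equation}\label{eq:moments2}
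y'_j=\sum_iP_{(j,i)}\Big(\int\phi_j|\zeta_i|^2d\mu\int1\,d\mu-2\Big(\int\phi_j\zeta_i\,d\mu\Big)^T\!\int\zeta_i\,d\mu+\int\phi_j\,d\mu\int|\zeta_i|^2d\mu\Big).
\end{equation}
List the $n$ entries of $o$, followed by all scalar integrands in \eqref{eq:moments1} and \eqref{eq:moments2}. They are bounded by a constant $A$ that depends only on $n$ and $\lambda$. Let $\xi$ be this list divided by $A$. Then $X=F(\int\xi\,d\mu)$ for a polynomial map $F$ without constant term. This map is determined by $W$, $P$, $D$, $Q$, and $A$, so it does not depend on $\cS$. Within one cell, only $o$ and the $\zeta_i$ vary, and hence
\begin{equation}\label{eq:holder}
|\xi(x)-\xi(x')|^2\le C_*|x-x'|\qquad\text{if }b(x)=b(x').
\end{equation}

\emph{Step 6: The depth of $X$.} From now on $b=b^*$. If $m\le\frac78$, then $\Gamma_b(m)$ has depth at least $\frac14$ by Step 2 and \eqref{eq:cell}. By \eqref{eq:X1} and \eqref{eq:T}, $|X-\Gamma_b(m)|\le\frac1{32}+\frac1{32}+\delta\le\frac18$. Thus $d(X)\ge\frac18$, which implies \eqref{eq:depth} because $\Delta\le C_*$.

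Now let $m>\frac78$, and put
\[
\sigma=\iint_{\cS_b\times\cS_b}\bar s(x,x')\,d\mu\,d\mu,\qquad\theta=4(1-m)+\kappa\sigma\in[0,1].
\]
Let $x^*$ be a random point with distribution $\mu|_{\cS_b}/m$, and let $y^*=(1-\theta)x^*+\theta z_b$. By \eqref{eq:cell}, $d(y^*)\ge\theta/2$. By \eqref{eq:last},
\[
y^*=\Gamma_b(m)+\sigma v_b+(1-\theta)\,o(x^*).
\]
We compare the three summands with $X_1$, $X_2$, and $X_3$. The first comparison is \eqref{eq:X1}. The pairs outside $\cS_b\times\cS_b$ have mass at most $2(1-m)$, so \eqref{eq:T} gives
\[
|X_2-\sigma v_b|\le\frac{\kappa\sigma}{16}+\frac{1-m}{16}.
\]
Finally,
\[
|X_3-(1-\theta)o(x^*)|\le\int_{\cS_b}|x-x^*|\,d\mu(x)+2\delta(1-m)+\theta\delta .
\]
By \eqref{eq:s}, the last integral has expectation at most $2\delta K^2\sigma/m\le\kappa\sigma/16$. Adding the three bounds yields
\[
\mathbb E|X-y^*|\le\Big(\frac3{32}+2\delta\Big)(1-m)+\frac{\kappa\sigma}8+\theta\delta\le\frac\theta4 .
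\]
Since $d$ is $1$-Lipschitz and $|x^*-y^*|\le2\lambda\theta$, we conclude that
\begin{equation}\label{eq:final}
d(X)\ge\frac\theta4,\qquad\mathbb E\,d(x^*)\le d(X)+3\lambda\theta\le13\lambda\,d(X).
\end{equation}
It remains to bound the three parts of $\Delta$. We have $\tau\ge m$, so $1-\tau\le\theta$ and $\nu\le\frac87\mu$. By \eqref{eq:holder} and \eqref{eq:s}, the double integral is at most $C_*(1-m+\sigma)\le C_*\theta$. The last integral is at most $\frac87(\mathbb E\,d(x^*)+2\lambda(1-m))$. Together with \eqref{eq:final}, this gives $\Delta\le C_*d(X)$.

Size: The map $F$ consists of $n$ linear monomials, $MQ(D+2)$ monomials of the form $w\,w'^k$ with $k\le D+1$, and at most $(k_0+2)KM/\beta^2$ quadratic monomials, each with a coefficient in $\R^n$. Substituting binomials produces at most
\[
2n+2MQ(D+2)^2+4(k_0+2)KM/\beta^2
\]
monomials. Since $D,Q\le C\lambda^2$ and $M\le Cn\lambda^2\ln\lambda$, this is at most $C\lambda^9n$.
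\end{proof}

\subsubsection{The Exponent Matrix}
The margin in \eqref{eq:depth} absorbs both the error in Lemma~\ref{lem:binomial} and the rounding of exponents to integers.

\begin{proposition}\label{prop:rows}
(Conversion) Given $n$ and $\lambda$, there are $G\in\R^{n\times h}$ with $h\le C\lambda^9n$ and $\gamma\in(0,1]$ with the following property. If $\cS$ is open and $(\lambda,1,0)$-regular, then each $x\in\cS$ has an exponent matrix $E_x$ with at most $C_*$ rows and entries at most $C_*/d(x)$. For every finite nonempty $\mathcal X\subset\cS$, the matrix $E$ obtained by stacking the $E_x$, $x\in\mathcal X$, satisfies
\[
\bigcup_{x\in\mathcal X}\B\big(x,\gamma\,d(x)\big)\subseteq\langle G,[~],E\rangle_{PZ}\subseteq\cS .
\]
\end{proposition}

\begin{proof}
Let $\eta\in(0,\eta_0]$ with $2\lambda\eta^2\le\frac14$ be a number that will depend only on $n$ and $\lambda$. For $y=(y^+,y^-)\in\R^{2N}$ define
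\[
\Psi(y)_i=\frac{e^{-y_i^+}-e^{-y_i^-}}\eta,\qquad\Phi(y)=F(\Psi(y))=\sum_{i=1}^he^{-k_i^Ty}\,G_{(\cdot,i)} .
\]
The expansion on the right defines $G$ and the nonzero vectors $k_i\in\mathbb N_0^{2N}$, and Prop.~\ref{prop:poly}a) bounds $h$. Let $y(x)^\pm_i=a^\pm(\eta\,\xi_i(x))$. Then $\Psi(y(x))=\xi(x)$ and $\Phi(y(x))=x$. The cube
\[
\mathcal Y_x=\{y\mid\|y-y(x)\|_\infty\le\eta^2d(x)\}
\]
lies in $[\frac14,3]^{2N}$.

We claim that $\Phi$ maps every nonnegative combination $y$ of points from these cubes into $\cS$. Such a combination has the form $y=t(\int y(x)\,d\nu+y')$ with $t\ge0$, a probability measure $\nu$, and $\|y'\|_\infty\le\eta^2\int d(x)\,d\nu$. Since $te^{-t/4}\le2$, omitting $y'$ changes each entry of $\Psi(y)$ by at most $4\eta\int d(x)\,d\nu$. Applying Lemma~\ref{lem:binomial} to the distribution of each $\eta\,\xi_i(x)$ and dividing by $\eta$, we get
\[
\Big\|\Psi(y)-\tau(t)\int\xi\,d\nu\Big\|_\infty\le C\eta\,\Delta(\tau(t),\nu).
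\]
Recall that $\Delta\le C_*$ and that $F$ is $C_*$-Lipschitz on $[-2,2]^N$. For $\eta$ small in terms of $n$ and $\lambda$, the distance from $\Phi(y)$ to $F(\tau(t)\int\xi\,d\nu)$ is thus at most half the right-hand side of \eqref{eq:depth}. Since $\Delta>0$, the claim follows.

Let $\mathcal Y'_x$ be the cube with the same center as $\mathcal Y_x$ and half its size. If $y\in\mathcal Y'_x$ differs from $y(x)$ only in $y_1^+,\dots,y_n^+$, then by Prop.~\ref{prop:poly}a) the entries of $\Phi(y)-x$ are $\frac A\eta(e^{-y_i^+}-e^{-y(x)_i^+})$. Hence
\begin{equation}\label{eq:cover}
\Phi(\mathcal Y_x')\supseteq\B(x,\gamma\,d(x)),\qquad\gamma=\min\big(1,\tfrac12A\eta e^{-3}\big).
\end{equation}
Put $L_x=\lceil2/(\eta^2d(x))\rceil$. The smallest axis-parallel box that contains $\mathcal Y'_x$ and has vertices in $L_x^{-1}\mathbb Z^{2N}$ lies in $\mathcal Y_x$. For each of its vertices $v$, we give $E_x$ the row $2L_x\,[k_1^Tv\ \dots\ k_h^Tv]$, which consists of positive even integers.

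If a factor is zero, all monomials vanish and we obtain the point $0\in\cS$. Otherwise we write $\alpha_k=\pm e^{-t_k}$ with $t_k\ge0$. The resulting points are exactly the values of $\Phi$ on the convex cone spanned by the chosen vertices. They lie in $\cS$ by the claim, and they include the balls in \eqref{eq:cover}.

Size: The matrix $E_x$ has $4^N\le C_*$ rows, and its entries are at most $C_*L_x\le C_*/d(x)$.
\end{proof}

\subsubsection{Choice of the Factors}
We can now complete the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After translating and scaling, $c=0$ and $r=1$. We take $G$ and $\gamma$ from Prop.~\ref{prop:rows} for the parameter $\lambda+1$. For b), cover $\cS$ by countably many balls $\B(x,\gamma\,d(x))$ and append the matrices $E_x$ one after another.

For a), the open set $\cS'=\cS\oplus\B(0,\varepsilon)$ is $(\lambda+1,1,0)$-regular, because $\cone(x+v,z,1)\subseteq\cone(x,z,1)\oplus\B(0,\varepsilon)$ for $|v|<\varepsilon$. Let $d$ be the depth in $\cS'$, so that $\varepsilon\le d\le2\lambda+2$ on $\cS$. For each $t=2^k\varepsilon\le2\lambda+2$ with $k\in\mathbb N_0$, choose a maximal subset $\mathcal X_t$ of $\{x\in\cS\mid t\le d(x)<2t\}$ whose points are at least $\gamma t$ apart. The balls $\B(x,\gamma\,d(x))$ with $x\in\bigcup_t\mathcal X_t$ cover $\cS$. Prop.~\ref{prop:rows}, applied to $\cS'$, gives both inclusions and the bound on the entries.

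Size: By \eqref{eq:cell} and passage to the limit, every $x\in\partial\cS'$ satisfies $\cone(x,z,\frac12)\subseteq\cS'$ for one of at most $C_*$ net points $z$. By Lemma~\ref{lem:boundary}, $\partial\cS'$ is covered by $C_*t^{1-n}$ balls of radius $t$. The concentric balls of radius $3t$ cover $\mathcal X_t$, and each contains at most $C_*$ of its points. For $n\ge2$, summation over $t$ gives at most $C_*\varepsilon^{1-n}$ rows.
\end{proof}

\subsection{Limits of the Representation}
\label{sec:limits}

\subsubsection{Size of the Exponent Matrix}
Fixing the generators costs almost nothing in worst-case description length. For $n\ge2$ and a $1$-Lipschitz function $g:\R^{n-1}\to[-1,1]$, consider the open set
\begin{equation}\label{eq:Sg}
\cS_g=\{(v,t)\in\R^{n-1}\times\R\mid|v|<2,\ -6<t<g(v)\}.
\end{equation}
It is $(7,1,c)$-regular with $z=c=(0,-5)$. Indeed, for $(v,t)\in\cS_g$, $(v',t')\in\B(c,1)$, and $\theta\in(0,1]$,
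\[
(1-\theta)t+\theta t'<g(v)-3\theta\le g\big((1-\theta)v+\theta v'\big).
\]
For small $\varepsilon$ there are $2^{c_*\varepsilon^{1-n}}$ such functions, any two of which differ by more than $4\varepsilon$ somewhere in the unit ball \cite{KT}. No two of the sets $\cS_g$ then share an enclosure with error $\varepsilon$. Any set representation therefore needs at least $c_*\varepsilon^{1-n}$ bits for one of them, while Theorem~\ref{thm:main} uses at most $C_*\varepsilon^{1-n}\log(1/\varepsilon)$ bits.

Unbounded degrees, which the sparse format of \cite{KA} makes affordable, are essential. A repeated row of $E$ can be deleted without changing the set. Fixed generators and bounded exponents thus give only finitely many sets.

\subsubsection{Necessity of Interior Cones}
Some cone condition is needed even if the generators may depend on the set and on the accuracy.

\begin{theorem}\label{thm:converse}
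(Limits of Bounded Order) Let the compact set $\cK\subset\R^n$ be a Hausdorff limit of SPZs of bounded order. Then there is a countable union $\mathcal N$ of analytic submanifolds of dimension less than $n$ such that every $x\in\cK\setminus\mathcal N$ satisfies $\cone(x,z,r)\subseteq\cK$ for some $z$ and $r>0$ depending on $x$. In particular, $\partial\cK$ has Hausdorff dimension at most $n-1$.
\end{theorem}

\begin{proof}
We show that $\cK$ is a finite union of analytic images of convex sets, and then apply Sard's theorem. We use the following standard fact.

$(*)$ Fix $h$, $L$, a nondegenerate compact real interval, and a closed disc in $\mathbb C$. For sums $\sum_{i\le h}c_ie^{-a_it}$ with $c_i\in\mathbb C$ and $a_i\in[-L,L]$, the maximum modulus on the disc is at most a fixed multiple of the maximum modulus on the interval.

To see this, note that such a sum solves a monic linear differential equation of order $h$ with bounded constant coefficients. Both maxima are continuous and positive on the compact set of such equations with normalized initial values.

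\emph{Step 1: Logarithmic coordinates.} An independent generator is a dependent generator with a factor of its own. We may thus assume that the SPZs $\PZ_s\to\cK$ all have $h$ dependent generators and no others, and that they lie in $\B(0,R)$. Let $\mathcal C_s\subseteq[0,\infty)^h$ be the convex cone spanned by the rows of the exponent matrix. The points of $\PZ_s$ that come from nonzero factors are dense. They are the values of
\[
\Phi_s(y)=\sum_{i=1}^h\pm e^{-y_i}G_{s(\cdot,i)},\qquad y\in\mathcal C_s,
\]
where the signs range over a set of at most $2^h$ patterns. After passing to a subsequence, this set does not depend on $s$.

We take all limits along a fixed free ultrafilter, and ``for almost all $s$'' refers to it. Then $\cK$ is the union, over the sign patterns, of the sets of limits $\lim\Phi_s(y_s)$ with $y_s\in\mathcal C_s$. Fix one pattern. The \emph{type} of a sequence $(y_s)$ is $\cI=\{i\mid\lim y_{s,i}<\infty\}$. Let $\Phi_s^\cI$ be the part of the sum with $i\in\cI$.

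\emph{Step 2: The other terms are negligible.} We claim that for sequences of type $\cI$,
\begin{equation}\label{eq:type}
\lim\big(\Phi_s(y_s)-\Phi_s^\cI(y_s)\big)=0,
\end{equation}
although the generators may be unbounded. Suppose that $l=h-|\cI|>0$. Put $g_s(t)=\Phi_s(ty_s)$ and $g_s^\cI(t)=\Phi_s^\cI(ty_s)$, so that $|g_s|\le R$ on $[0,\infty)$. Let $S$ shift the argument by $1/l$. The operator $\prod_{i\notin\cI}(S-e^{-y_{s,i}/l})$ annihilates $g_s-g_s^\cI$. It equals $S^l$ plus lower powers of $S$ whose coefficients tend to zero. Therefore
\[
\max_{[1,2]}|g_s-g_s^\cI|\le o(1)\Big(R+\max_{[0,2]}|g_s^\cI|\Big).
\]
By $(*)$, $\max_{[0,2]}|g_s^\cI|$ is at most a fixed multiple of $\max_{[1,2]}|g_s^\cI|$ for almost all $s$. The two inequalities show that these maxima stay bounded, and \eqref{eq:type} follows.

\emph{Step 3: The limits of one type.} Fix a sequence $(y_s^\circ)$ of type $\cI$. Let $\mathcal D_s$ be the intersection of $[0,1]^\cI$ with the projection of $\mathcal C_s$ to $\R^\cI$. This polytope contains $0$ and has the same dimension $k$ for almost all $s$. If $k=0$, all sequences of type $\cI$ give the same limit by \eqref{eq:type}, and we put this point into $\mathcal N$.

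Otherwise, John's ellipsoid theorem gives a linear bijection $A_s$ from $\R^k$ onto the span of $\mathcal D_s$ such that $A_s^{-1}\mathcal D_s$ contains a unit ball $\B(v_s,1)$ and has diameter at most $2k$. The entries of $A_s$ are bounded by $1$ because $\mathcal D_s\subseteq[0,1]^\cI$. For a sequence of type $\cI$, the projections $y_{s,\cI}$ lie in a fixed multiple of $\mathcal D_s$ for almost all $s$, so $\lim A_s^{-1}y_{s,\cI}$ exists. Let $\mathcal Q\subseteq\R^k$ be the set of these limits. It is convex, since convex combinations preserve the type.

Adding to $y_s^\circ$ any points of $\mathcal C_s$ that project into $\mathcal D_s$ also preserves the type. Hence $\mathcal Q\supseteq\B(w,1)$, where $w=\lim(A_s^{-1}y^\circ_{s,\cI}+v_s)$. Let $F_s(v)=\Phi_s^\cI(A_sv)$. If we choose the added points so as to maximize $|\Phi_s^\cI|$, then \eqref{eq:type} shows that $|F_s|\le R+1$ on $\B(w,\frac12)$ for almost all $s$. Applying $(*)$ to one variable at a time, we find that these $F_s$ are uniformly bounded on each compact subset of $\mathbb C^k$. By Montel's theorem they converge locally uniformly to an entire map $F$. By \eqref{eq:type}, the limits of type $\cI$ form the set $F(\mathcal Q)$.

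\emph{Step 4: Cones.} We put into $\mathcal N$ the critical values of the finitely many maps $F:\R^k\to\R^n$. The critical points in a closed ball have a compact subanalytic image, which has measure zero by Sard's theorem. It is therefore a finite union of analytic submanifolds of dimension less than $n$ \cite{BM}.

Let $x=F(v)\notin\mathcal N$ with $v\in\mathcal Q$. Choose an $n$-dimensional subspace $\mathcal V$ on which the derivative of $F$ at $v$ is invertible. On $\mathcal V\cap\B(0,\frac12)$, the maps
\[
w'\mapsto\frac{F\big(v+\theta(w+w'-v)\big)-x}\theta
\]
converge in $C^1$ to an invertible affine map as $\theta\to0$. For all $\theta$ up to some $\theta_0>0$, their images thus contain a common ball $\B(z_0,r_0)$. The arguments of $F$ lie in $\mathcal Q$ by convexity, so $\cone(x,x+\theta_0z_0,\theta_0r_0)\subseteq\cK$.

After shrinking a cone, we may take $z$ and $r$ rational. By Lemma~\ref{lem:boundary}, $\partial\cK\setminus\mathcal N$ then lies in countably many Lipschitz images of the unit sphere, which gives the dimension bound.
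\end{proof}

For every exponent in $(0,1)$ there is a H\"older function whose graph has Hausdorff dimension greater than $1$ \cite{BU}. A compact planar region bounded above by such a graph is not a limit of SPZs of bounded order. On the H\"older scale, Lipschitz regularity is therefore the exact threshold for Theorem~\ref{thm:main}.

\section{Reachability Analysis}
\label{sec:reach}

We now consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u)+v,\qquad x(0)\in\mathcal X_0,\quad u(t)\in\mathcal U,\quad v(t)\in\mathcal V,
\end{equation}
with measurable inputs $u$ and disturbances $v$. The sets $\mathcal X_0$, $\mathcal U$, $\mathcal V$ are nonempty and compact, and $\mathcal X_0$, $\mathcal V$ are convex. The function $f$ is continuous, and it is $\ell$-Lipschitz in $x$ with $\ell>0$. If $f$ is only locally Lipschitz in $x$, uniformly in $u$, and all trajectories stay in a ball, a smooth cut-off outside that ball restores this assumption. We write $\cR(t)$ for the exact reachable set at time $t$, and
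\[
w=\sup_{x,u,u'}|f(x,u)-f(x,u')| .
\]

Interior ball and cone properties of reachable sets are known in various settings \cite{CanF,BCLM}. We need quantitative versions that include the path condition of Def.~\ref{def:regular}.

\subsection{Bounded Time Horizon}

Without disturbances, the reachable set inherits its regularity from the initial set.

\begin{proposition}\label{prop:finite}
(Bounded Horizon) Let $\mathcal V=\{0\}$ and $w<\infty$, and let $\partial f/\partial x$ exist and be $\ell_2$-Lipschitz in $x$. Suppose that $\B(x_0,r_0)\subseteq\mathcal X_0$ with $r_0>0$, and that $|y-x_0|\le R_0$ for all $y\in\mathcal X_0$. For $T>0$ put
\[
a=e^{\ell T},\qquad\lambda=\frac{2a^2(R_0+wT)}{r_0}\max\Big(1,\frac{a^3\ell_2TR_0^2}{r_0}\Big),\qquad r=\frac{a(R_0+wT)}\lambda .
\]
Then for every $t\in[0,T]$, $\cR(t)$ is $(\lambda,r,c(t))$-regular for some $c(t)$.
\end{proposition}

\begin{proof}
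Let $\varphi_u$ be the flow map from time $0$ to time $t$ for the input $u$. By Gronwall's inequality, $\varphi_u$ and its inverse are $a$-Lipschitz, and the derivative of $\varphi_u$ is $a^2\ell_2T$-Lipschitz. Let $1/s_0$ be the maximum in the definition of $\lambda$, so that $r=s_0r_0/(2a)$.

For $x=\varphi_u(y)$ with $y\in\mathcal X_0$, consider $\pi(s)=\varphi_u(y+s(x_0-y))$, $s\in[0,1]$. Convexity of $\mathcal X_0$ gives $\B(\pi(s),sr_0/a)\subseteq\cR(t)$. The derivative of $\pi$ has Lipschitz constant at most $a^2\ell_2TR_0^2\le r_0/(as_0)$. With $z=\pi(s_0)$, it follows that
\[
|\pi(\theta s_0)-(1-\theta)x-\theta z|\le\theta r,\qquad\B(\pi(\theta s_0),2\theta r)\subseteq\cR(t).
\]
Hence $\cone(x,z,r)\subseteq\cR(t)$, and $|x-z|\le aR_0\le\lambda r$.

Fix an input $u_0$ and let $c(t)=\varphi_{u_0}(x_0)$. From $z$ we follow $\pi$ to $\varphi_u(x_0)$, which takes length at most $aR_0$. Next we replace $u$ by $u_0$ on $[0,\sigma]$ and let $\sigma$ run from $0$ to $t$. The end point of the trajectory from $x_0$ moves to $c(t)$ with speed at most $aw$. Each point of the combined path is the center of a ball of radius $r$ in $\cR(t)$.
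\end{proof}

The dimension does not appear in $\lambda$ explicitly. It can enter through the constants; for instance, $R_0/r_0$ is $1$ for a ball and $\sqrt n$ for a cube.

\subsection{Unbounded Time Horizon}

A full-dimensional disturbance, however small, keeps creating interior cones. No differentiability is needed in this case.

\begin{theorem}\label{thm:alltime}
(Unbounded Horizon) Suppose that $\B(0,v_0)\subseteq\mathcal V$ with $v_0>0$, and that $|v|\le v_1$ on $\mathcal V$. Put $t_0=v_0/(3\ell v_1)$ and $r=t_0v_0/4$. Assume one of the following.
\begin{enumerate}
\item[a)] All trajectories stay in $\B(0,R)$. In this case let $\lambda=\max\big(4v_1/v_0,\ (1+8R/r)^n\big)$.
\item[b)] We have $w<\infty$, and $(x-x')^T(f(x,u)-f(x',u))\le-\ell_0|x-x'|^2$ for some $\ell_0>0$ and all $x,x',u$. In this case let $\lambda=\big(\operatorname{diam}\mathcal X_0+(w+v_1)/\ell_0+t_0v_1\big)/r$.
\end{enumerate}
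Let $G$ be the matrix of Theorem~\ref{thm:main}, which has at most $C\lambda^9n$ columns. Then for all $t\ge t_0$ and $\varepsilon>0$ there are a point $c(t)$ and an exponent matrix $E$ with
\[
\cR(t)\subseteq\big\langle[c(t)\ \ rG],[~],[\mathbf 0\ \ E]\big\rangle_{PZ}\subseteq\cR(t)\oplus\B(0,\varepsilon).
\]
For $n\ge2$ and $\varepsilon\le r$, the size bounds of Theorem~\ref{thm:main}a) hold uniformly in $t$.
\end{theorem}

\begin{proof}
It suffices to show that $\cR(t)$ is $(\lambda,r,c(t))$-regular. Let $x(\cdot)$ be a trajectory with signals $u,v$, and put
\[
z=x(t)-\int_{t-t_0}^tv(s)\,ds .
\]
Then $|x(t)-z|\le t_0v_1\le\lambda r$. For $\theta\in(0,1]$ and $|b|<v_0/2$, we modify the trajectory on $[t-t_0,t]$ to
\[
\tilde x(s)=x(s)+\theta\int_{t-t_0}^s\big(b-v(s')\big)\,ds'.
\]
This solves \eqref{eq:sys} with the disturbance $(1-\theta)v+\theta(b+b')$, where $b'=(f(x,u)-f(\tilde x,u))/\theta$. Since $|b'|\le\frac32\ell t_0v_1=v_0/2$, this disturbance lies in $\mathcal V$. The end point is $(1-\theta)x(t)+\theta z+\theta t_0b$, and thus
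\begin{equation}\label{eq:cone2r}
\cone(x(t),z,2r)\subseteq\cR(t).
\end{equation}

Fix $x_0\in\mathcal X_0$ and an input $u_0$, and let $c(t)$ be the state reached from $x_0$ with $u_0$ and $v=0$. We move the initial state along a segment to $x_0$. Then we replace $(u,v)$ by $(u_0,0)$ on $[0,\sigma]$, with $\sigma$ running from $0$ to $t$. This moves $z$ continuously to $c(t)$ within the set $\mathcal Z$ of all points $z$ that arise from trajectories. By \eqref{eq:cone2r}, $\mathcal Z\oplus\B(0,2r)\subseteq\cR(t)$.

In case b), the first part of this path has length at most $\operatorname{diam}\mathcal X_0$. On the second part, $x(t)$ moves with speed at most $(w+v_1)e^{-\ell_0(t-\sigma)}$, and the integral in the definition of $z$ adds length at most $t_0v_1$. The total length is at most $\lambda r$.

In case a), we construct a shorter path. Choose a maximal subset of $\mathcal Z$ that contains $c(t)$ and whose points are at least $r/4$ apart. It has at most $(1+8R/r)^n\le\lambda$ elements. The open balls of radius $r/4$ around them cover the connected set $\mathcal Z$. Hence $c(t)$ is joined to $z$ by a polygon with vertices in $\mathcal Z$ and at most $\lambda$ edges, each shorter than $r/2$. This polygon meets the second condition of Def.~\ref{def:regular}.
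\end{proof}

\subsection{Order Reduction}

If the independent generators span a full-dimensional set, the error of order reduction can be made as small as desired.

\begin{proposition}
(Reduce) Let $\PZ=\langle G_0,G_I,E_0\rangle_{PZ}$, $\lambda\ge2$, and $r>0$. Suppose that the lengths of the non-constant dependent generators sum to at most $\lambda r$, and that $\B(0,r)\subseteq G_I[-1,1]^q\subseteq\B(0,\lambda r)$. Then for every $\varepsilon>0$, some SPZ of order at most $C\lambda^9$ lies between $\PZ$ and $\PZ\oplus\B(0,\varepsilon)$.
\end{proposition}

\begin{proof}
Let $\pi(\alpha)$ be the dependent part. For $x=\pi(\alpha)+G_I\beta$ we take $z=\pi(\alpha)$ and the path $s\mapsto\pi(s\alpha)$, $s\in[0,1]$. Each monomial is monotone in $s$, so the path has length at most $\lambda r$. Thus $\PZ$ is $(\lambda,r,\pi(0))$-regular, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Hybrid Systems}

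Reachable sets of hybrid systems may be disconnected or have empty interior. Constrained polynomial zonotopes \cite{CPZ} address this by imposing polynomial equations on the factors. With a single equation, no regularity is needed at all.

\begin{corollary}
(Compact Sets) For each $n$ there is a matrix $\tilde G\in\R^{(n+1)\times h}$ with $h\le Cn$ and the following property. For every nonempty compact subset $\mathcal A$ of the closed unit ball of $\R^n$ and every $\varepsilon\in(0,1]$, there is an exponent matrix $E$ with
\[
\mathcal A\subseteq\big\{x\mid(x,0)\in\langle\tilde G,[~],E\rangle_{PZ}\big\}\subseteq\mathcal A\oplus\B(0,\varepsilon).
\]
\end{corollary}

\begin{proof}
Let $g(x)=\max(-1,\varepsilon-\operatorname{dist}(x,\mathcal A))$. The set $\cS_g\subset\R^{n+1}$ from \eqref{eq:Sg} contains the compact set $\mathcal A\times\{0\}$, and its slice at height $0$ lies in $\mathcal A\oplus\B(0,\varepsilon)$. The claim follows from Theorem~\ref{thm:main}b) in dimension $n+1$ with $\lambda=7$.
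\end{proof}

\section{Examples}
\label{sec:examples}

We verify the assumptions of Theorem~\ref{thm:alltime} analytically for two systems.

\subsection{Van-der-Pol Oscillator}

We add a disturbance to the oscillator studied in \cite{KA}:
\[
\dot x_1=x_2+v_{(1)},\qquad\dot x_2=(1-x_1^2)x_2-x_1+v_{(2)},\qquad|v|\le v_0 .
\]
For $v=0$, the compact region bounded by the limit cycle is globally asymptotically stable and thus has a smooth Lyapunov function. A sublevel set that contains a given initial box remains invariant for small $v_0>0$, so case a) applies. After time $t_0$, one generator matrix encloses the reachable set with any accuracy, regardless of the number of revolutions.

\subsection{Contracting Network}

Let $\dot x=-x+A\tanh(x)+v$ in $\R^n$, where $A$ has spectral norm at most $\frac12$ and $\mathcal X_0=\mathcal V$ is the closed unit ball. Case b) applies with $\ell=\frac32$, $\ell_0=\frac12$, $w=0$, $t_0=\frac29$, and $r=\frac1{18}$, which gives $\lambda=76$. For $t\ge\frac29$, the required order is bounded by one absolute constant for all dimensions, all such matrices $A$, and all accuracies.

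\section{Conclusions}

For sparse polynomial zonotopes, the coarse shape of a regular set determines a sufficient order, and all finer information fits into the exponent matrix. One matrix with $O(\lambda^9n)$ columns serves all sets of regularity $\lambda$. For bounded or contracting systems with full-dimensional disturbances, it also serves all times after an initial interval. Conversely, limits of bounded order have interior cones outside a lower-dimensional set.

On regular sets, the error caused by limiting the order to $C\lambda^9$ is therefore not forced by the representation, and the order alone does not measure the complexity of an SPZ. We leave open the best dependence on $\lambda$, and whether generators can be traded for factors efficiently within a propagation algorithm.

\end{document}
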